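# A 7/9 Approximation Algorithm for Maximum Directed Cycle Cover without 2-Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lewenstein and Sviridenko approximated the asymmetric maximum TSP with an LP whose integral solutions are the cycle covers without 2-cycles. They asked how far this LP is from the best tour. We ask how far it is from its own best integral solution.

For nonnegative weights and $n\ge4$ vertices, we show that the worst ratio of the integral optimum to the LP optimum lies between $\frac79(1-\frac1{n-2})$ and $\frac45$. On instances with a half-integral LP optimum, the worst ratio tends to exactly $\frac45$. We do not determine it in general. Our rounding gives a deterministic polynomial time $\frac79$ approximation for the maximum weight cycle cover without 2-cycles, improving the $\frac34$ of Bläser, Ram and Sviridenko from 2005.

## 1 Introduction

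**Problem Formulation** Let $G=(V,E,w)$ be a complete directed graph without loops on $n\ge3$ vertices, with weights $w_e\ge0$. A *cycle cover* is a set of disjoint directed cycles that together visit all vertices. The problem Max-3-DCC asks for a heaviest cycle cover in which every cycle has length at least 3. We write $opt$ for its weight and $\bar e$ for the reverse of an edge $e$. The following relaxation was used in [9].

<u>LP WITH TWO-CYCLE CONSTRAINTS</u>

$$\text{Max } w\cdot x\quad\text{subject to}\quad \sum_u x_{uv}=\sum_u x_{vu}=1\ \ \forall v,\qquad x_e+x_{\bar e}\le1\ \ \forall e,\qquad x\ge0 .$$

Its integral solutions are exactly the feasible solutions of Max-3-DCC. We write $lp$ for its optimal value.

**Motivation** A tour obtained from this LP loses weight for two reasons. The two-cycle constraints hold only fractionally, and longer cycles must be broken. The question in [9] about the gap to the best tour mixes the two losses, and disjoint triangles show that the second alone can cost a third of the weight. We isolate the first loss: how small can $opt/lp$ be? We have not found this question in the literature.

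An approximation for Max-3-DCC also carries over to two other problems.

1. *Minimum cycle cover without 2-cycles, with weights 1 and 2.* Replacing $w$ by $2-w$ turns a $\rho$ approximation for Max-3-DCC into a $2-\rho$ approximation for this problem.

2. *Cycle covers with prescribed lengths.* Here all cycle lengths must lie in a fixed set $L$. For $2\notin L$, Manthey [11] converts any cycle cover without 2-cycles into an $L$-cycle cover of at least half its weight, provided that $n$ is a sum of members of $L$. So $\rho$ for Max-3-DCC gives $\rho/2$ for this problem.

**Previous Results:** Max-3-DCC is APX-hard, even with weights 0 and 1 [3]. Lewenstein and Sviridenko [9] used the LP to obtain a $\frac58$ approximation for the maximum tour. Kaplan, Lewenstein, Shafrir and Sviridenko [7] rounded it to a 2-regular multigraph and obtained $\frac23$, both for tours and for Max-3-DCC. Paluch [12] has since obtained $\frac7{10}$ for tours. For Max-3-DCC, the best guarantee that we know of is the $\frac34$ of Bläser, Ram and Sviridenko [4].

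**Our results:** We prove the following for nonnegative weights.

- Max-3-DCC has a deterministic polynomial time $\frac79$ approximation (Theorem 2). The two guarantees above improve from $\frac54$ to $\frac{11}9$ and, for $2\notin L$, from $\frac38$ to $\frac7{18}$.
- For $n\ge4$ we have $opt\ge\frac79(1-\frac1{n-2})\,lp$ (Theorem 2), and there are instances with $opt\le\frac45\,lp$ (Theorem 4).
- The constant $\frac79$ can be replaced by $\frac45$ if some optimal solution satisfies $x_e\ge\frac12+2x_{\bar e}$ whenever $x_e>\frac12$ (Theorem 3). Half-integral solutions satisfy this condition, and for them $\frac45$ is best possible.

We claim no improvement for tours.

Three ideas come from earlier work. Balancing surplus edges against missing ones, and transferring edges within a collection of solutions, come from [9]. Passing to a 2-regular multigraph comes from [7]. Splitting the edges at a vertex into a heavier and a lighter half during rounding is the device of Shmoys and Tardos [14]. The new step is a trade. Where rounding drops the smaller edge of a fractional 2-cycle, we put it back at the expense of light neighbouring edges. Where rounding overfills a 2-cycle, we pay for this by favouring heavy neighbouring edges.

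## 2 Algorithm and Analysis

Every vertex $v$ has two *ports*, $v^+$ and $v^-$. The edge $(u,v)$ *lies at* $u^+$ and $v^-$, and $\delta(t)$ is the set of edges at port $t$. A *packing* is a set of edges with at most one edge at each port and no 2-cycle. Thus a packing consists of disjoint paths and cycles of length at least 3. In this section we find a heavy packing. Section 3 completes it to a cycle cover, and Section 5 deals with running times.

A *family of mass $m$* is a finite list of packings with nonnegative multiplicities that sum to $m$. The *mass of an edge* is the total multiplicity of the members containing it. A member may be split into two identical members, so we can lower the mass of an edge to any smaller value by deleting it from some members. A random packing is a family of mass 1.

### 2.1 Packings in a 2-Regular Multigraph

Call a port *open* with respect to an edge set $R$ if no edge of $R$ lies at it, and *closed* otherwise.

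**Lemma 1** *(Orientation Lemma) Let $U$ be a simple undirected graph on $V$ with maximum degree at most 2. Turn each component into a directed path or cycle, choosing between its two directions uniformly and independently. The resulting set $R$ is a packing, and it contains each orientation of each edge of $U$ with probability $\frac12$. If $u\neq v$ have degree 1 in $U$, then:*

*(a) each port of $u$ is open with probability $\frac12$;*

*(b) $u^+$ and $v^-$ are both open with probability at least $\frac14$;*

*(c) $u^+$ and $v^+$ are both closed with probability at most $\frac14$, and the same holds for $u^-$ and $v^-$.*

**Proof:** Only (b) and (c) need an argument. If $u$ and $v$ lie in different components, they follow from independence. Otherwise $u$ and $v$ are the ends of one path. If it is directed from $v$ to $u$, then $u^+,v^-$ are open and $u^-,v^+$ are closed. In the other direction the roles are exchanged. So the probability is $\frac12$ in (b) and 0 in (c). □

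Let $y\ge0$ be an integer vector with $y(\delta(t))=2$ for every port $t$. An edge is *single* if $y_e=1$, *double* if $y_e=2$, and *absent* if $y_e=0$. Every port carries either one double edge or two single edges. A single edge is *paired* if its reverse is also single, and *unpaired* otherwise.

**Lemma 2** *(Packing Lemma) There are two families of mass 1, both using only single edges, such that:*

*(1) in the first, every single edge has mass $\frac25$;*

*(2) in the second, every paired edge has mass $\frac14$ and every unpaired edge has mass $\frac12$.*

**Proof:** It suffices to reach at least these masses. Viewed as edges of the bipartite graph on the ports, the single edges form disjoint even cycles. Color each cycle alternately red and blue, and choose one of the two colors uniformly at random.

For (2), take the edges of the chosen color, and delete a uniformly random edge from each 2-cycle among them.

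For (1), let $U$ consist of the pairs $\{u,v\}$ for which $(u,v)$ is paired. The degree of a vertex in $U$ equals the number of paired edges at either of its ports, so it is at most 2. Toss a coin, independent of the color, that shows heads with probability $\frac45$. On heads take $R$ from Lemma 1, and on tails let $R=\emptyset$. Every paired edge lies in $R$ with probability $\frac25$.

We add unpaired edges to $R$. In the graph on the ports, they form disjoint cycles and paths. The two end ports of such a path each carry a paired edge, so their vertices have degree 1 in $U$. All other ports of these cycles and paths carry no paired edge and are always open. Call an edge *available* if both its ports are open. There are four cases.

*Case 1. A cycle.* Add the edges of the chosen color. Each is added with probability $\frac12$.

*Case 2. A path with one edge.* Add the edge if it is available. By Lemma 1(b), this has probability at least $\frac15+\frac45\cdot\frac14=\frac25$.

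*Case 3. A path with two edges.* The end ports have the same sign and belong to different vertices. If exactly one edge is available, add it. If both are, add the one of the chosen color. By Lemma 1(a), the two edges are added equally often. By Lemma 1(c), some edge is added with probability at least $\frac15+\frac45\cdot\frac34=\frac45$.

*Case 4. A path with at least three edges.* On tails add the first and the last edge. On heads add the available edges of the chosen color. An inner edge is added with probability $\frac45\cdot\frac12=\frac25$, and an end edge with probability $\frac15+\frac45\cdot\frac14=\frac25$.

No port is used twice. No 2-cycle arises, because the reverse of an unpaired edge is not single. □

### 2.2 Rounding the LP and Algorithm Outline

Fix a feasible solution $x$ of the LP. We will round $2x$ to a vector $y$ as above. The difficulty is that values such as $x_e=\frac34$ and $x_{\bar e}=\frac14$ may be rounded to $y_e=2$ and $y_{\bar e}=1$.

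Call $e=(u,v)$ *large* if $x_e>\frac12$ and $x_{\bar e}>0$. Its *back-edge* is $\bar e$, and its *back ports* are the ports $v^+$ and $u^-$ at which $\bar e$ lies. Note that $x_{\bar e}<\frac12$. A port carries at most one large edge. Hence a port is also a back port of at most one large edge, namely the one at the other port of the same vertex.

Let $t$ be a back port of $e$. The edges of $\delta(t)\setminus\{\bar e\}$ have total $x$-value greater than $\frac12$. Choose a median weight $\tau_t\ge0$ for them, so that the sets

$$A_t=\{f\in\delta(t)\setminus\{\bar e\}: w_f>\tau_t\},\qquad A'_t=\{f\in\delta(t)\setminus\{\bar e\}: w_f\ge\tau_t\}$$

satisfy $x(A_t)\le\frac12\le x(A'_t)$. For a large edge $e$ with back ports $t,t'$, put

$$\mu_e=\max\{0,\ 2w_e+4w_{\bar e}-2\tau_t-2\tau_{t'}\},\qquad s_e(y)=2-y_e-y_{\bar e}.$$

A *joint* is a vertex $v$ with a large incoming edge $e(v)$ and a large outgoing edge $f(v)$. Put $\nu_v=\min\{\mu_{e(v)},\mu_{f(v)}\}$, and define the affine function

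$$\Phi(y)=14\,w\cdot y+\sum_{e\text{ large}}\mu_e\,s_e(y)-\sum_{v\text{ joint}}\frac{\nu_v}{2}\bigl(s_{e(v)}(y)+s_{f(v)}(y)\bigr).$$

<u>AUXILIARY LP</u>

Max $\Phi(y)$ subject to

- $y(\delta(t))=2$ for every port $t$;
- $\lfloor2x_e\rfloor\le y_e\le\lceil2x_e\rceil$ for every edge $e$;
- $y(A_t)\le1\le y(A'_t)$ for every back port $t$.

**Lemma 3** *The auxiliary LP has an integral optimal solution $y$, and $\Phi(y)\ge28\,w\cdot x$.*

**Proof:** The sets $\delta(t),A_t,A'_t$ at the ports $v^+$ form a laminar family, and so do those at the ports $v^-$. The incidence matrix of a union of two laminar families is totally unimodular [6, 13]. All bounds are integers, so the polytope is integral.

The point $2x$ is feasible, and the two-cycle constraints give $s_e(2x)\ge0$. A large edge $e$ meets at most two joints, and $\nu_v\le\mu_e$ at each of them. So at $2x$ the last sum in $\Phi$ is at most the middle one, and $\Phi(2x)\ge28\,w\cdot x$. □

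Fix this $y$. A large edge has $y_e\in\{1,2\}$ and $y_{\bar e}\in\{0,1\}$. Call it *overfull* if $(y_e,y_{\bar e})=(2,1)$ and *underfull* if $(y_e,y_{\bar e})=(1,0)$. Then $s_e(y)$ is $-1$ for overfull edges, $1$ for underfull edges, and $0$ otherwise. The bounds on $y$ imply that a double edge is overfull unless its reverse is absent.

*Mark* all underfull edges with $\mu_e>0$. Then, at every joint whose two large edges are both underfull, unmark the one with the smaller $\mu$, breaking ties arbitrarily. Two large edges can meet only at a joint, so the marked edges are vertex-disjoint.

**Lemma 4** *(Balancing Lemma)*

$$14\,w\cdot y+\sum_{e\text{ marked}}\mu_e-\sum_{e\text{ overfull}}\mu_e\ \ge\ 28\,w\cdot x .$$

**Proof:** Let $v$ be a joint, and write $e=e(v)$ and $f=f(v)$. Then $e,\bar f$ are distinct edges at $v^-$, and $f,\bar e$ are distinct edges at $v^+$. Hence

$$s_e(y)+s_f(y)=4-(y_e+y_{\bar f})-(y_f+y_{\bar e})\ge0,$$

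and this quantity equals 2 if both edges are underfull. So the last sum in $\Phi(y)$ is at least the sum of $\mu_e$ over the underfull edges that are not marked. The left side of the lemma is therefore at least $\Phi(y)$, and Lemma 3 applies. □

We can now state the algorithm. Steps 4 and 5 are described in Section 2.3.

<u>ROUNDING ALGORITHM</u>

**Step 1.** Given $x$, compute the medians $\tau_t$ and the numbers $\mu_e,\nu_v$.

**Step 2.** Find an integral optimal solution $y$ of the auxiliary LP.

**Step 3.** Mark underfull edges as above.

**Step 4.** Build a family $\mathcal A$ of mass 8, which brings in the back-edges of marked edges.

**Step 5.** Build a family $\mathcal B$ of mass 28 from Lemma 2, and transfer mass between its edges.

**Step 6.** Return the heaviest packing in $\mathcal A\cup\mathcal B$.

### 2.3 Construction of the Two Families

Call a single edge *plain* if it is not marked and its reverse is absent. Every single edge is then exactly one of the following: paired, marked, plain, or the back-edge of an overfull edge. We name the edges at the two kinds of back ports that matter.

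*Back ports of an overfull edge $e$.* Such a port $t$ carries $\bar e$ and one other single edge, its *companion*. Since $y(A'_t)\ge1$, the companion weighs at least $\tau_t$. The reverse of the companion lies at a port filled by $e$ and differs from $e$, so it is absent. Thus a companion is plain or marked.

*Back ports of a marked edge.* Such a port $t$ carries a double edge or two single edges. In the latter case, call the heavier edge *upper* and the other *lower* at $t$, breaking ties arbitrarily. Since $y(A_t)\le1$, the lower edge weighs at most $\tau_t$. Call $t$ *special* if its upper edge is plain and its lower edge is paired.

#### 2.3.1 The family $\mathcal A$

Call $\{u,v\}$ a *link* if $(u,v)$ is paired, overfull or marked. A link accounts for $y_{uv}+y_{vu}=2$, $3$ or $1$, respectively, of the total degree 4 of each endpoint. A vertex meets at most one marked edge, so three links at a vertex would require degree at least $1+2+2$. Hence the graph $U$ of links has maximum degree at most 2.

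**Lemma 5** *There is a family $\mathcal A$ of mass 8 in which both orientations of every link have mass 4. Moreover, a plain edge has mass at least 2, unless it is lower at one of its ports or upper at a special port.*

**Proof:** Take $R$ from Lemma 1 applied to $U$. Each port of a vertex $v$ now *selects* at most one plain edge, according to the degree of $v$ in $U$.

*Degree 0.* All single edges at $v$ are plain. A port with two single edges selects one of them uniformly and independently.

*Degree 1.* A closed port selects nothing. An open port with one plain edge selects it. A port can carry two plain edges only if it is a back port of a marked edge, since in every other case it carries a single or double edge of the link. Such a port, if open, selects its upper edge.

*Degree 2.* Nothing is selected. If $v$ meets a plain edge $f$, its two links account for degree at most 3, so one is marked and the other is paired. One port of $v$ is filled by the marked edge and a paired edge. The other is a back port of the marked edge, and it carries $f$ and a paired edge. So $f$ is lower there, or the port is special.

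Add to $R$ every plain edge that is selected at both its ports. The endpoints of a plain edge do not form a link, and its reverse is not plain. So the result is a packing.

Consider a plain edge that is not one of the stated exceptions. Each of its ports selects it with probability $\frac12$. If an endpoint has degree 0, the two events are independent. Otherwise both endpoints have degree 1, and Lemma 1(b) applies. In either case the edge is added with probability at least $\frac14$. Multiplying all multiplicities by 8 gives $\mathcal A$. □

#### 2.3.2 The family $\mathcal B$

Take the first family of Lemma 2 with mass 20, together with the second with mass 8. In this family of mass 28, paired edges have mass $8+2=10$ and unpaired edges have mass $8+4=12$.

We perform one *transfer* at each of the following ports.

- At a back port of an overfull edge, the companion is the *receiver* and the back-edge is the *donor*.
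- At a special port, the upper edge is the receiver and the lower edge is the donor.

No port has two transfers. Receivers are plain or marked and donors are neither, so no edge plays both roles.

**Lemma 6** *(Transfer Lemma) The transfers can be performed one after another so that each raises the mass of its receiver by 2, lowers the mass of its donor by at most 2, and changes no other mass.*

**Proof:** Consider a transfer at $t$ with receiver $f$. Let $t'$ be the other port of $f$, and let $g$ be the other single edge at $t'$.

If $t'$ has a transfer, then $f$ is its receiver and $g$ is its donor. In that case $f$ currently has mass at most 14, and $g$ has mass at most 12. If $t'$ has no transfer, then $f$ has mass 12. The edge $g$ can have gained only at its other port, so its mass is at most 14.

In both cases $t'$ is used by members of total mass at most 26. Choose members of total mass 2 in which $t'$ is unused. Delete the donor from them where it occurs, and insert $f$. This frees the port $t$ for $f$. It creates no 2-cycle, because $\bar f$ is absent. □

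After the transfers, the back-edge of an overfull edge $e$ has mass at least $12-4$. Lower this mass to exactly 6, and add $e$ to the members that do not contain $\bar e$. Then $e$ has mass 22. Add every other double edge to all members. A double edge shares its ports with no other edge of $y$, so all members remain packings. This is the family $\mathcal B$.

### 2.4 Putting it all together

**Theorem 1** *For every feasible solution $x$ of the LP and all weights $w\ge0$, the Rounding Algorithm returns a packing in the support of $x$ of weight at least $\frac79\,w\cdot x$.*

**Proof:** Both families use only edges of $y$ and back-edges of marked edges, and all of these lie in the support of $x$.

Let $m(e)$ be the mass of $e$ in $\mathcal A\cup\mathcal B$. Let $c(e)$ be the number of ports at which $e$ is a companion, and $\ell(e)$ the number at which it is lower. We claim that

$$m(e)\ \ge\ 14y_e+d(e)+2c(e)-2\ell(e),\tag{1}$$

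where $d(e)$ is given in the following table. The two middle columns are lower bounds on the masses.

| edge | in $\mathcal A$ | in $\mathcal B$ | $d(e)$ |
|---|---|---|---|
| overfull | $4$ | $22$ | $-2$ |
| back-edge of an overfull edge | $4$ | $6$ | $-4$ |
| marked | $4$ | $12+2c(e)$ | $2$ |
| back-edge of a marked edge | $4$ | $0$ | $4$ |
| double, not overfull | $0$ | $28$ | $0$ |
| paired | $4$ | $10-2\ell(e)$ | $0$ |

Only plain and marked edges have $c(e)>0$, so (1) holds in each row. For all other edges put $d(e)=0$. The absent ones among them satisfy (1) trivially.

It remains to check a plain edge $e$, which has mass at least $12+2c(e)$ in $\mathcal B$. By Lemma 5, one of three things happens:

- it has mass at least 2 in $\mathcal A$;
- it is upper at a special port, where it receives 2 more in $\mathcal B$;
- $\ell(e)\ge1$.

Each of these gives (1).

Multiply (1) by $w_e$ and sum over all edges. Each back port $t$ of an overfull edge contributes at least $2\tau_t$ through its companion. Each back port $t$ of a marked edge costs at most $2\tau_t$ through its lower edge. So an overfull edge $e$ with back ports $t,t'$ contributes, beyond $14\,w\cdot y$, at least

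$$-2w_e-4w_{\bar e}+2\tau_t+2\tau_{t'}\ \ge\ -\mu_e .$$

A marked edge $e$ contributes at least

$$2w_e+4w_{\bar e}-2\tau_t-2\tau_{t'}\ =\ \mu_e,$$

where equality holds because $\mu_e>0$. By the Balancing Lemma, $\sum_e w_e\,m(e)\ge28\,w\cdot x$. The total mass is 36, so some member weighs at least $\frac{28}{36}\,w\cdot x$. □

The convex hull of the packings is closed under decreasing coordinates within the nonnegative orthant. By the separation theorem, Theorem 1 therefore shows that $\frac79x$ is a convex combination of packings for every feasible $x$.

## 3 From packings to cycle covers

A packing can be completed without loss unless exactly one or two vertices lie outside its cycles.

**Lemma 7** *For $n\ge4$, every packing $P$ can be turned into a cycle cover without 2-cycles of weight at least $(1-\frac1{n-2})\,w(P)$.*

**Proof:** Let $k$ be the number of vertices outside the cycles of $P$. If $k=0$ we are done. If $k\ge3$, join the paths and isolated vertices into one cycle. If $k\in\{1,2\}$, the cycles of $P$ contain at least $n-2$ edges. Delete the lightest of these, which makes $k\ge4$, and join as before. □

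**Theorem 2** *Let $w\ge0$. For $n\ge4$ we have $opt\ge\frac79(1-\frac1{n-2})\,lp$. For all $n\ge3$, a cycle cover without 2-cycles of weight at least $\frac79\,opt$ can be found in deterministic polynomial time.*

**Proof:** The first statement follows from Theorem 1 and Lemma 7.

For the second, use exhaustive search if $n<24$. Otherwise try every set $K$ of four edges. Add the constraints $x_e=1$ for $e\in K$ to the LP and, if it is still feasible, find an optimal solution $x$. Apply Theorem 1 to $x$ with the weights on $K$ set to zero. An edge with $x_e=1$ shares no port with another edge of the support, and its reverse is not in the support. So we may add $K$ to the resulting packing. Complete it by Lemma 7, and keep the best cover over all $K$.

Suppose $K$ consists of the four heaviest edges of an optimal cover. Then $w\cdot x\ge opt$ and $w(K)\ge\frac4n\,opt$, so the packing weighs at least

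$$w(K)+\tfrac79\bigl(opt-w(K)\bigr)\ \ge\ \frac{7n+8}{9n}\,opt .$$

Finally, $\frac{7n+8}{9n}\cdot\frac{n-3}{n-2}\ge\frac79$ holds exactly when $n\ge24$. □

## 4 The ratio 4/5

The marking and the transfers are unnecessary when all back-edges have small enough value.

**Theorem 3** *Let $w\ge0$, and let $x$ be a feasible solution of the LP with $x_e\ge\frac12+2x_{\bar e}$ whenever $x_e>\frac12$. Then there is a packing of weight at least $\frac45\,w\cdot x$. In particular, if $n\ge4$ and the LP has a half-integral optimal solution, then $opt\ge\frac45(1-\frac1{n-2})\,lp$.*

**Proof:** Maximize

$$\Psi(y)=2\,w\cdot y+\sum_{e:\,x_e>1/2}w_e\,(y_e-1-2y_{\bar e})$$

subject to the first two groups of constraints of the auxiliary LP. As in Lemma 3, there is an integral optimum $y$. The hypothesis makes each term of the sum nonnegative at $2x$, so $\Psi(y)\ge\Psi(2x)\ge4\,w\cdot x$.

Take the first family of Lemma 2 with mass 5, and add each double edge $e$ to the members that do not contain $\bar e$. A single edge has mass 2. A double edge has $x_e>\frac12$ and $y_{\bar e}\le1$, and its mass is $5-2y_{\bar e}=2y_e+(y_e-1-2y_{\bar e})$. For a single edge, the extra term in $\Psi$ is at most zero. So the total weight of the family is at least $\Psi(y)$, and some member weighs at least $\frac45\,w\cdot x$.

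If $x$ is half-integral and $x_e>\frac12$, then $x_e=1$ and $x_{\bar e}=0$, so the hypothesis holds. Lemma 7 gives the last statement. □

The matching example is the smallest case of the odd closed alternating trails of Balas [2].

**Theorem 4** *For every $n\ge4$ there is an instance with weights 0 and 1 and a half-integral LP optimum in which $lp=\frac52$ and every packing weighs at most 2.*

**Proof:** Give weight 1 to the five edges

$$(a,b),\quad(a,c),\quad(b,c),\quad(b,d),\quad(d,b),$$

and weight 0 to all others. In this cyclic order, any two consecutive edges share a port or form a 2-cycle. So a packing contains at most two of them. Adding the five corresponding LP constraints gives $lp\le\frac52$.

Let $Q$ be a directed path that starts at $c$, visits the $n-4$ other vertices, and ends at $c'$. For $n=4$ we have $c'=c$. Put $x=1$ on $Q$. Put $x=\frac12$ on the five edges above and on $(d,a)$, $(c',a)$ and $(c',d)$. This solution is feasible and has value $\frac52$. □

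## 5 Polynomial time implementation of the algorithm

An optimal vertex of the auxiliary LP can be found in polynomial time. It remains to keep the families small.

Lemmas 1, 2 and 5 use $O(n)$ fair bits, for the directions of components, the deletions from 2-cycles and the selections at ports. Every probability that we computed involves at most two of these bits, apart from the color and the coin of Lemma 2. So it suffices for the bits to be pairwise independent, and jointly independent of the color and the coin. Such bits are provided by a uniform sample space of size $O(n)$ [1, 10]: index them by distinct nonzero vectors in $\mathbb F_2^r$ with $2^r=O(n)$, and take inner products with one random vector.

We can therefore list the initial families, each with $O(n)$ members. A transfer, or a lowering of the mass of an edge, splits at most one member, and there are $O(n)$ such operations. All multiplicities stay multiples of a single fraction with denominator $O(n)$. Hence the Rounding Algorithm runs in deterministic polynomial time. The algorithm of Theorem 2 calls it $O(n^8)$ times.

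## 6 Conclusion

For large $n$, the LP with two-cycle constraints loses a fifth of its value in the worst half-integral case, and at most $\frac29+o(1)$ of its value in general. We have not closed the interval between $\frac79$ and $\frac45$, and we conjecture that $\frac45$ is the truth. By Theorem 3, a worse example needs a fractional 2-cycle with $\frac12<x_e<\frac12+2x_{\bar e}$. The first case to understand is $x_e=\frac34$, $x_{\bar e}=\frac14$.
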